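# A Short Proof of Strong Convergence of the Relaxed Hybrid Steepest-Descent Method for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\neq\emptyset$ be the common fixed point set of $N$ nonexpansive mappings on a real Hilbert space. Suppose that $C$ is also the fixed point set of their cyclic compositions, taken in the order of the iteration, and that $F$ is strongly monotone and Lipschitzian on the union of their ranges. We give a short proof of the theorem of Zeng, Ansari and Wu that the relaxed hybrid steepest-descent method converges in norm to the solution of the variational inequality for $F$ over $C$. As in their theorem, $\lambda_n\to0$, $\sum\lambda_n=\infty$, $\lambda_n/\lambda_{n+N}\to1$ and the relaxation parameters tend to zero. Their summability condition on the relaxation parameters is not needed. The proof consists of one lemma and one recursion, and uses neither asymptotic regularity nor weak convergence. Two hypotheses in the original statement require correction, as we show by examples.

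*2020 Mathematics Subject Classification:* 47H09, 47J20, 47J25.

*Key words and phrases:* Hybrid steepest-descent method, nonexpansive mapping, strong convergence, Lyapunov function, constrained generalized pseudoinverse.

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $F:H\to H$ an operator. The variational inequality $\mathrm{VI}(F,C)$ asks for a point $u^*\in C$ with
$$\langle F(u^*),y-u^*\rangle\ge0\quad\forall y\in C.$$
It has exactly one solution when $F$ is strongly monotone and Lipschitzian on $C$; see [1].

Yamada's hybrid steepest-descent method [2] approximates $u^*$ without projecting onto $C$. It applies when $C=\bigcap_{i=1}^N\mathrm{Fix}(T_i)$ for nonexpansive mappings $T_i:H\to H$, and it extends the iterations studied by Halpern [3], Wittmann [4] and Bauschke [5]. Zeng, Ansari and Wu [6] introduced the following relaxed version, in which $[n]\in\{1,\dots,N\}$ denotes the residue of $n$ modulo $N$:
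$$u_n=\alpha_{n-1}u_{n-1}+(1-\alpha_{n-1})\big[T_{[n]}u_{n-1}-\lambda_n\mu F(T_{[n]}u_{n-1})\big],\quad n\ge1. \tag{1}$$
We keep their labels for the control conditions:

**(L1)** $\lambda_n\to0$;

**(L2)** $\sum_n\lambda_n=\infty$;

**(L4)** $\sum_n|\lambda_n-\lambda_{n+N}|<\infty$;

**(L4)′** $\lambda_n/\lambda_{n+N}\to1$.

For $\alpha_n\equiv0$, Yamada worked with (L1), (L2) and (L4), and Xu and Kim [7] replaced (L4) by (L4)′. These results use Bauschke's condition
$$C=\mathrm{Fix}(T_N\cdots T_2T_1)=\mathrm{Fix}(T_1T_N\cdots T_2)=\dots=\mathrm{Fix}(T_{N-1}\cdots T_1T_N). \tag{2}$$
The main result of [6] is the following.

**Theorem 1.1.** (See [6, Theorem 3.2], corrected as explained below.) *Let $C\ne\emptyset$ satisfy (2), let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone on $D=\bigcup_iT_i(H)$, and let $0<\mu<2\eta/\kappa^2$. Suppose that $\{\alpha_n\}\subset[0,1)$ satisfies (L1) and (L4), and that $\{\lambda_n\}\subset(0,1)$ satisfies (L1), (L2) and (L4)′. Then, for every $u_0\in H$, the sequence (1) converges in norm to $u^*$.*

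The printed statement differs from this in two places. It imposes the conditions on $F$ only on $C$, although its proof uses them on $D$. It also lists the factors in (2) in the opposite order, which matters for $N\ge3$, although its proof uses the order given here. Remark 3.1 shows that the statement is false if either correction is omitted. Both corrections agree with Yamada's hypotheses; see [8, Theorems 1.2 and 1.3].

The proofs known to us for the cyclic scheme have three main parts:

1. A first recursion gives the asymptotic regularity $u_{n+N}-u_n\to0$.
2. Weak compactness and the demiclosedness principle give $\limsup_n\langle-F(u^*),u_n-u^*\rangle\le0$.
3. A second recursion gives convergence.

Aoyama and Kimura [9] reduce the unrelaxed method to Halpern's iteration, whose convergence must then be proved separately. Weak compactness has been removed from such proofs by proof mining [8, 10], at the price of longer arguments.

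In this paper we dispense with the first part and never establish the limit in the second. We bound the inner product by an arbitrarily small constant plus a telescoping difference, which is then absorbed into a Lyapunov function. The only theorem used in the convergence proof is Banach's contraction principle. Since (L4) for $\{\alpha_n\}$ served only to obtain asymptotic regularity, it disappears from the hypotheses (Theorem 3.1).

Several ingredients are classical. The points $z_\delta$ in Lemma 2.1 are Browder's approximants [11], and the elementary argument for their convergence goes back to Halpern [3]. Comparing the iterates with these points is the method of Shioji and Takahashi [12], which is the closest earlier work. There, and in the recent paper [13], the resulting error is controlled by asymptotic regularity. Letting squared distances telescope is familiar from proofs of Baillon's ergodic theorem [14], and perturbed Lyapunov functions are common in stochastic approximation [15]. We have not found these ideas combined in this way before.

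## 2. Preliminaries

We need one lemma.

**Lemma 2.1.** *Let $S:H\to H$ be nonexpansive with $S0=0$, and let $v\in H$ satisfy $\langle v,y\rangle\le0$ for all $y\in\mathrm{Fix}(S)$. For any $M\ge0$ and $\varepsilon>0$ there is a function $q(x)=\|x-z\|^2/\delta$, with $z\in H$ and $\delta>0$, such that*
$$2\langle v,Sx\rangle\le q(x)-q(Sx)+\varepsilon\quad\text{whenever }\|x\|\le M.$$

*Proof.* For $\delta>0$ let $z_\delta$ be the fixed point of the contraction $z\mapsto(Sz+\delta v)/(1+\delta)$, and put $z_0=0$. Then
$$z_\delta-Sz_\delta=\delta(v-z_\delta),\quad\delta\ge0. \tag{3}$$

We first show that $z_\delta\to0$ as $\delta\downarrow0$. Let $0\le\sigma<\delta$. By nonexpansiveness and (3),
$$0\le\langle(z_\sigma-Sz_\sigma)-(z_\delta-Sz_\delta),z_\sigma-z_\delta\rangle=(\delta-\sigma)\langle v-z_\delta,z_\delta-z_\sigma\rangle-\sigma\|z_\delta-z_\sigma\|^2.$$
Thus $\langle v-z_\delta,z_\delta-z_\sigma\rangle\ge0$, and so
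$$\|z_\delta-z_\sigma\|^2\le\|v-z_\sigma\|^2-\|v-z_\delta\|^2. \tag{4}$$
As $\delta\downarrow0$, the numbers $\|v-z_\delta\|^2$ therefore increase and stay at most $\|v\|^2$. By (4), $z_\delta$ converges in norm to some $y$, and $Sy=y$ by (3). Letting $\delta\downarrow0$ in (4) with $\sigma=0$ gives $\|y\|^2\le\langle v,y\rangle\le0$. Hence $y=0$.

Now choose $\delta>0$ so that $z=z_\delta$ satisfies $2\|z\|(\|v\|+M)\le\varepsilon$. By (3),
$$\|x-z\|^2\ge\|Sx-Sz\|^2=\|(Sx-z)+\delta(v-z)\|^2\ge\|Sx-z\|^2+2\delta\langle v-z,Sx-z\rangle.$$
If $\|x\|\le M$, then $\|Sx\|\le M$, and consequently
$$q(x)-q(Sx)\ge2\langle v-z,Sx-z\rangle\ge2\langle v,Sx\rangle-2\langle z,v+Sx\rangle\ge2\langle v,Sx\rangle-\varepsilon.\qquad\blacksquare$$

## 3. The Relaxed Hybrid Steepest-descent Algorithm

Let $T_1,\dots,T_N:H\to H$ be nonexpansive with $C=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$, and let $D=\bigcup_iT_i(H)$, which contains $C$. Assume that for some $\kappa,\eta>0$,
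$$\|Fx-Fy\|\le\kappa\|x-y\|,\qquad\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2\qquad\forall x,y\in D. \tag{5}$$
For $n\ge N$ write
$$S_n=T_{[n]}T_{[n-1]}\cdots T_{[n-N+1]}.$$
Then $S_{n+N}=S_n$, and (2) says that $\mathrm{Fix}(S_n)=C$ for every $n\ge N$. The next theorem contains Theorem 1.1.

**Theorem 3.1.** *Assume (2) and (5), and let $0<\mu<2\eta/\kappa^2$. Suppose that $\{\alpha_n\}\subset[0,1)$ tends to $0$ and that $\{\lambda_n\}\subset(0,1)$ satisfies (L1), (L2) and (L4)′. Then, for every $u_0\in H$, the sequence (1) converges in norm to the solution $u^*$ of $\mathrm{VI}(F,C)$.*

*Proof.* After a translation we may assume $u^*=0$, so that $T_i0=0$ for all $i$. Put
$$v=-\mu F(0),\qquad t_n=(1-\alpha_{n-1})\lambda_n,\qquad x_n=T_{[n]}u_{n-1}.$$
Then $\langle v,y\rangle\le0$ for $y\in C$. Moreover $t_n\to0$, $\sum t_n=\infty$ and $t_{n-N}/t_n\to1$. Fix $\tau\in(0,1)$ with $2\tau\le\mu(2\eta-\mu\kappa^2)$.

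**Step 1.** *The basic estimate.* For $x\in D$ and $0<\lambda<1$, (5) gives
$$\|x-\lambda\mu(Fx-F0)\|^2\le(1-2\lambda\mu\eta+\lambda^2\mu^2\kappa^2)\|x\|^2\le(1-\tau\lambda)^2\|x\|^2.$$
By (1),
$$u_n-t_nv=\alpha_{n-1}u_{n-1}+(1-\alpha_{n-1})[x_n-\lambda_n\mu(Fx_n-F0)].$$
Since $x_n\in D$ and $\|x_n\|\le\|u_{n-1}\|$, it follows that
$$\|u_n-t_nv\|\le(1-\tau t_n)\|u_{n-1}\|.$$
By induction, $\|u_n\|\le M:=\max\{\|u_0\|,\|v\|/\tau\}$. Squaring the last display yields
$$\|u_n\|^2\le(1-\tau t_n)\|u_{n-1}\|^2+2t_n\langle v,u_n\rangle. \tag{6}$$

**Step 2.** *A telescoping bound for $\langle v,u_n\rangle$.* The sequences $\{u_n\}$, $\{x_n\}$ and $\{Fx_n\}$ are bounded, so
$$u_n-T_{[n]}u_{n-1}=\alpha_{n-1}(u_{n-1}-x_n)-t_n\mu Fx_n\to0.$$
Because the $T_i$ are nonexpansive,
$$\|u_n-S_nu_{n-N}\|\le\sum_{k=n-N+1}^n\|u_k-T_{[k]}u_{k-1}\|\to0.$$
Fix $\varepsilon>0$. By (2), Lemma 2.1 applies to each of the $N$ mappings $S_n$ and provides functions $q_n$ with $q_{n+N}=q_n$. The sequence $h_n=q_n(u_n)$ is nonnegative and bounded. Take $x=u_{n-N}$ in the lemma and replace $S_nu_{n-N}$ by $u_n$. The error tends to $0$, since the finitely many $q_n$ are Lipschitzian on bounded sets. We obtain
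$$2\langle v,u_n\rangle\le h_{n-N}-h_n+\varepsilon+o(1). \tag{7}$$

**Step 3.** *Convergence.* For $n\ge2N$ set
$$V_n=\|u_n\|^2+\sum_{k=n-N+1}^nt_kh_k,$$
so that $V_n-\|u_n\|^2\to0$. By (6) and (7),
$$\begin{aligned}
V_n-V_{n-1}&=\|u_n\|^2-\|u_{n-1}\|^2+t_nh_n-t_{n-N}h_{n-N}\\
&\le-\tau t_n\|u_{n-1}\|^2+(\varepsilon+o(1))t_n+(t_n-t_{n-N})h_{n-N}\\
&=-\tau t_nV_{n-1}+(\varepsilon+o(1))t_n,
\end{aligned}$$
where the last line uses $t_{n-N}/t_n\to1$. Hence, for all large $n$,
$$V_n-2\varepsilon/\tau\le(1-\tau t_n)(V_{n-1}-2\varepsilon/\tau).$$
Since $\prod_n(1-\tau t_n)=0$, we conclude that $\limsup_n\|u_n\|^2=\limsup_nV_n\le2\varepsilon/\tau$. As $\varepsilon$ is arbitrary, $u_n\to0$. $\blacksquare$

For $N=1$ condition (2) is automatic, so this also proves [6, Theorem 3.1] under (5).

**Remark 3.1.** Both corrections in Theorem 1.1 are necessary. Take $H=\mathbb C$, viewed as a real Hilbert space, with $\kappa=\eta=\mu=1$, $\alpha_n=0$ and $\lambda_n=1/(n+1)$.

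(i) *It is not enough to assume (5) on $C$.* Let $N=1$ and $T_1z=Fz=\bar z$. Then $C=\mathbb R$, and $F$ is the identity on $C$. However, $\operatorname{Im}u_n=-(1+\lambda_n)\operatorname{Im}u_{n-1}$, so $\{u_n\}$ is unbounded when $u_0\notin\mathbb R$.

(ii) *The order in (2) cannot be reversed.* Let
$$T_1z=\bar z,\qquad T_2z=i\bar z,\qquad T_3z=-iz,\qquad Fz=z-1.$$
Then $C=\{0\}$ and $T_1T_2T_3=T_3T_1T_2=T_2T_3T_1=-I$, so condition (11) of [6] holds as printed. On the other hand, $T_3T_2T_1=I$. The points $y_n=(n+1)u_n$ satisfy $y_n=T_{[n]}y_{n-1}+1$, whence $y_{3k+3}=y_{3k}+2-i$. Thus $u_{3k}\to(2-i)/3\ne u^*$.

**Remark 3.2.** Theorem 3.1 also holds if $\{\lambda_n\}$ satisfies (L4) instead of (L4)′, which covers Yamada's setting. Indeed, (L4)′ was used only in Step 3, and $\alpha_n\to0$ gives
$$|t_n-t_{n-N}|\le|\lambda_n-\lambda_{n-N}|+o(t_n).$$
It suffices to add to $V_n$ the null sequence $(\sup_kh_k)\sum_{k>n}|\lambda_k-\lambda_{k-N}|$.

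Condition (2) is automatic for attracting mappings, such as projections; this is well known [5, 16].

**Corollary 3.1.** *Theorem 3.1 remains true if (2) is replaced by the following assumption: for all $i$, $x\in H$ and $p\in C$, the equality $\|T_ix-p\|=\|x-p\|$ implies $T_ix=x$.*

*Proof.* Let $S_nx=x$ and $p\in C$. No factor of $S_n$ increases the distance to $p$, so each factor in turn preserves it and hence fixes $x$. Thus $x\in C$, and (2) holds. $\blacksquare$

## 4. Application to the Constrained Generalized Pseudoinverse

Let $K\subset H$ be closed and convex, let $A$ be a bounded linear operator on $H$, and let $b\in H$. Suppose that the set $\Omega$ of minimizers of $\|Ax-b\|^2$ over $K$ is nonempty. Let $\theta:H\to\mathbb R$ be a differentiable convex function whose gradient $\theta'$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone on $H$. The $K$-constrained generalized pseudoinverse $\hat A_{K,\theta}(b)$ of [2, 7] is the minimizer of $\theta$ over $\Omega$, that is, the solution of $\mathrm{VI}(\theta',\Omega)$.

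The next result covers the two applications in [6, Section 4] without (L4) for $\{\alpha_n\}$. Here $P_E$ denotes the projection onto a closed convex set $E$.

**Theorem 4.1.** *Let $K_1,\dots,K_N$ be closed convex sets with $\Omega\subset K_i\subset K$, and let $\rho>0$ satisfy $\rho\|A\|^2<2$. Put*
$$Gx=x-\rho A^*(Ax-b),\qquad T_i=P_{K_i}G,\qquad F=\theta'.$$
*If $\mu$, $\{\alpha_n\}$ and $\{\lambda_n\}$ are as in Theorem 3.1, then the sequence (1) converges in norm to $\hat A_{K,\theta}(b)$.*

*Proof.* By the first-order optimality condition, $\mathrm{Fix}(T_i)$ is the set of minimizers of $\|Ax-b\|^2$ over $K_i$, which is $\Omega$. Expanding the square gives
$$\|Gx-Gy\|^2\le\|x-y\|^2-\rho(2-\rho\|A\|^2)\|A(x-y)\|^2,$$
so each $T_i$ is nonexpansive.

Suppose that $p\in\Omega$ and $\|T_ix-p\|=\|x-p\|$. Then $A(x-p)=0$, and hence $Gx-Gp=x-p$. A projection $P$ satisfies
$$\|Pa-Pc\|^2+\|(a-c)-(Pa-Pc)\|^2\le\|a-c\|^2.$$
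With $P=P_{K_i}$, $a=Gx$ and $c=Gp$, this gives $T_ix-p=x-p$. Corollary 3.1 now applies. $\blacksquare$
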